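# The Particle Cost of a Loop: Exponential Bounds for Linear-Gaussian FastSLAM 2.0 with Accurate Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

This article answers a question left open by the authors of FastSLAM: does the number of particles needed for a given map accuracy grow polynomially or exponentially with the size of a loop? The setting is linear-Gaussian SLAM with known data association, on a loop of $N$ landmarks with motion variance $q$ and measurement variance $r$. The Kalman filter reaches any fixed mean squared error in $O(N)$ laps. We prove that FastSLAM 2.0, allowed $N^2$ laps, needs $e^{\Theta(N)}$ particles to do so when $r\le q/100$. For arbitrary $q$ and $r$ it needs at least $\exp(c\sqrt N/\log N)$ particles, whatever resampling rule is used from the first loop closure on. In contrast, polynomially many particles suffice to approximate the Kalman map at the first loop closure.

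## 1 Introduction

Rao-Blackwellized particle filters are among the standard solutions to the simultaneous localization and mapping (SLAM) problem. They sample robot paths and compute a map conditioned on each path. The idea is due to Murphy [13], and it underlies FastSLAM [11, 12, 14] and its grid-based descendants [8]. A FastSLAM update with $M$ particles and $N$ landmarks takes time $O(M\log N)$, against $O(N^2)$ for the Kalman filter. The value of this saving depends on how fast $M$ must grow with $N$.

Thrun, Montemerlo, Koller, Wegbreit, Nieto and Nebot [14] identified large loops as the critical case. They state a convergence theorem for a single particle in linear-Gaussian SLAM, without a rate. Their experiments show that many particles are needed to approach the convergence speed of the Kalman filter on a loop. In their Section 10.5 they leave open whether the number needed for a given accuracy is polynomial or exponential in the size of the loop.

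The closest subsequent work is by Bailey, Nieto and Nebot [1], whose simulations show that FastSLAM loses diversity and becomes overconfident. The underlying degeneracy of sampled paths is well known in parameter estimation [4, 9]. Exponential lower bounds are known for a single importance sampling step in high dimension [2, 3]. Lower bounds in terms of the time horizon have been proved for specially constructed processes [6, 7].

These results do not decide the question. In FastSLAM, each step samples and observes a vector of fixed dimension, and resampling follows every step. Each map also keeps absorbing measurements after diversity is lost. A particle set that represents the posterior badly could therefore still contain an accurate map.

This article settles the question for FastSLAM 2.0 in the linear-Gaussian model of [14], with known data association. Suppose that the measurement variance is at most one hundredth of the motion variance. Accurate sensing is the regime for which FastSLAM 2.0 was designed. We show that $e^{\Theta(N)}$ particles are then necessary and sufficient to reach a fixed accuracy within $N^2$ laps. With $e^{cN}$ particles or fewer, the mean squared error after $N^2$ laps is still at least of order $N^{1/4}$, while that of the Kalman filter is $O(1/N)$. For all other noise levels we prove a superpolynomial lower bound. We also show that the first loop closure needs only polynomially many particles, so the cost lies in profiting from later laps.

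## 2 The Loop Problem

The map $\Theta$ consists of landmarks $\theta_1,\dots,\theta_N\in\mathbb R^d$. The *anchor* $\theta_N$ and the initial pose $s_0$ are known. The controls $u_t$ are fixed in advance. At time $t$ the robot observes landmark $n_t\in\{1,\dots,N\}$, where $n_t\equiv t \pmod N$. Poses and measurements obey

$$s_t=s_{t-1}+u_t+\delta_t,\qquad z_t=\theta_{n_t}-s_t+\varepsilon_t. \tag{1}$$

The noise variables $\delta_t\sim\mathcal N(0,qI)$ and $\varepsilon_t\sim\mathcal N(0,rI)$ are independent, and $q,r>0$. We refer to them as the *data*. Lap $k$ consists of the times $(k-1)N<t\le kN$.

The error of an estimated map is

$$\operatorname{err}(\hat\Theta)=\frac1N\sum_{n=1}^N|\hat\theta_n-\theta_n|^2.$$

The unknown landmarks have a flat prior, as in FastSLAM's feature initialization. The Kalman map $\Theta^{\rm KF}_K$ after $K$ laps is then the least squares estimate. Each lap provides an independent unbiased estimate of $\theta_n$ by dead reckoning from the anchor or from $s_0$, with variance at most $qN+2r$ per coordinate. The Gauss–Markov theorem gives

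$$E[\operatorname{err}(\Theta^{\rm KF}_K)]\le d(qN+2r)/K. \tag{2}$$

For a sequence $f_t$, we write $f^{(k)}(n)=f_{(k-1)N+n}$. For functions of $n$, we write $\Delta f(n)=f(n)-f(n-1)$. The norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ are Euclidean, summed over $n=1,\dots,N$. The letters $c$ and $C$ denote positive constants that depend only on $d,q,r$ and may change from line to line. Throughout, $N$ is large in terms of $d,q,r$.

## 3 FastSLAM 2.0 on the Loop

It is convenient to describe a particle by its errors. Let $x_t$ be its sampled pose minus $s_t$, and let $x^t=(x_1,\dots,x_t)$ be its *path*. Put $y_t=x_t+\varepsilon_t$, with $x_0=\varepsilon_0=0$.

Each landmark filter holds the posterior given the sampled path, as prescribed by Equation (50) of [14]. In particular, it is updated at the sampled pose. After $k$ laps, the error of the particle's map is therefore

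$$\beta_k(n)=\frac1k\sum_{j=1}^k y^{(j)}(n)\quad(1\le n<N),\qquad \beta_k(0)=\beta_k(N)=0.$$

For $t$ in lap $k+1$, let $b_t=\beta_k(n_t)$, with $\beta_0=0$. The motion residual, measurement residual and innovation are

$$\omega_t=x_t-x_{t-1}+\delta_t,\qquad a_t=y_t-b_t,\qquad \nu_t=a_t-\omega_t.$$

Notice that $\nu_t$ does not depend on $x_t$.

Let $Q_t$ be the measurement variance plus the variance of the observed landmark's filter. It equals $r$ at the anchor, $r+r/k$ at the other landmarks in lap $k+1\ge2$, and $\infty$ for $t<N$. Put $\rho_t=Q_t/(q+Q_t)$, with $\rho_t=1$ for $t<N$. An update has three steps.

1. **Sampling a new pose.** Each of the $M$ particles draws a fresh $\xi_t\sim\mathcal N(0,I)$ and chooses $x_t$ so that
$$a_t=\rho_t\nu_t+\sqrt{q\rho_t}\,\xi_t. \tag{3}$$
The resulting paths $X_t^{[1]},\dots,X_t^{[M]}$ are the *proposals* at time $t$.

2. **Calculating importance factors.** Each proposal receives the weight $w_t=\exp\{-|\nu_t|^2/(2(q+Q_t))\}$. For $t<N$, all weights equal one.

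3. **Resampling.** The $M$ *survivors* at time $t$ are drawn independently from the proposals, with probabilities proportional to their weights.

The estimate $\hat\Theta_K$ is the average of the survivors' maps at time $KN$.

Completing a square gives two expressions for the *energy* of a step:

$$h_t:=\frac{|\omega_t|^2}{2q}+\frac{|a_t|^2}{2Q_t}=\frac{|\xi_t|^2}{2}-\log w_t. \tag{4}$$

Let $\gamma_t(x^t)$ be the density of a path generated by (3) alone, multiplied by $w_1\cdots w_{t-1}$. By (4),

$$\gamma_t\ \propto\ w_t^{-1}\exp\Big(-\sum_{j\le t}h_j\Big). \tag{5}$$

Let $\bar w_t$ be the mean weight of the proposals, and let $Z_t=\bar w_1\cdots\bar w_t$, with $Z_0=1$. Conditioning on one generation at a time gives the standard unbiasedness identity [5]:

$$E\Big[\frac{Z_{t-1}}M\sum_m f(X_t^{[m]})\ \Big|\ \text{data}\Big]=\int f\gamma_t. \tag{6}$$

## 4 The Number of Particles

### 4.1 Accurate Sensors

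Our main result is an exponential lower bound.

**Theorem 1.** *Let $r\le q/100$. There is $c>0$ such that the following holds with probability at least $0.99$, for all large $N$ and all $M\le e^{cN}$. For every $K$ with*
$$N^{1/3}\le K\le N^{q/(50r)},$$
*every convex combination of the survivors' maps after $K$ laps has error at least $cN^{1/4}$.*

The proof is given in Appendix B. The theorem covers the best particle, the average map, and even a weighting chosen with knowledge of the true map. Since $q$ is the drift accumulated between consecutive sightings, the condition on $r/q$ can also be read as a lower bound on the landmark spacing that does not depend on $N$.

The proof first shows that later laps move a particle's map very little. An accurate map must therefore descend from first laps that happened to reproduce the true motion noise. Counting shows that no particle reproduces much of this noise at short wavelengths. Counting says nothing at long wavelengths, where the error is largest, because an exponentially large population does contain such particles.

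The main step shows that the filter eliminates them. Suppose a surviving path matched the noise better at one wavelength than at half that wavelength. Bending all of its laps in the same way would then produce paths that are more likely at every time from the end of the first lap on. The filter would have to carry more than $M$ of these bent paths, which is impossible. The poor match at short wavelengths thus propagates to long ones.

### 4.2 Arbitrary Noise and Arbitrary Resampling

A weaker bound needs no condition on the noise.

**Theorem 2.** *For any $q,r>0$ there is $c>0$ such that the following holds for all large $N$. If*
$$\log(MNK)\,\log(2K)\le c\sqrt N,$$
*then with probability at least $1-1/N$, every convex combination of the survivors' maps after $K$ laps has error at least $cN/\log(MN)$. This remains true if, at all times $t\ge N$, the survivors are chosen from the proposals by an arbitrary rule.*

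This is also proved in Appendix B. With polynomially many particles and laps, FastSLAM 2.0 thus gains at most a logarithmic factor over the error of order $N$ left by one lap of dead reckoning.

### 4.3 Sufficient Numbers of Particles

**Theorem 3.** *For any $q,r>0$ there is $C$ such that the following holds for all large $N$. Suppose that $K=1$ and $M\ge N^C$, or that $K$ is arbitrary and $M\ge e^{CN}K^C$. Then $\|\hat\Theta_K-\Theta_K^{\rm KF}\|\le1/N$ with probability at least $1-C/N$.*

The proof is given in Appendix A. Together, the three theorems answer the question of [14].

**Corollary 1.** *Fix $\alpha>0$ and $p\ge2$. Let $M^*(N)$ be the least $M$ for which some $K\le N^p$ satisfies $P(\operatorname{err}(\hat\Theta_K)\le\alpha)\ge2/3$. If $r\le q/(50p)$, then*
$$M^*(N)=e^{\Theta(N)}.$$
*For all $q,r>0$ and large $N$, we have $\exp(c\sqrt N/\log N)\le M^*(N)\le e^{CN}$. The constants and the threshold on $N$ may also depend on $\alpha$ and $p$.*

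## 5 Discussion

This article showed that closing a loop and refining it are different problems for FastSLAM 2.0. In the linear-Gaussian model, the first has polynomial cost. With accurate sensors, the second has exponential cost, even without linearization errors or ambiguous data association. Good performance at the first closure therefore says little about the benefit of further laps.

Several questions remain. The condition $r\le q/100$ serves only to keep the filter's innovations from growing quickly (Lemma 4). Without it, our lower bound is superpolynomial but not exponential. We have not determined the exact order of the error in Theorem 1. Finally, the lower bounds use the fact that sampled poses are never revised. They do not apply to methods that optimize or rejuvenate past poses.

## Appendix A: Derivation of the Upper Bounds

Both the upper bounds and the exponential lower bound use a criterion under which the filter carries a given distribution of paths. Its proof is the usual martingale decomposition [5]. Related coverage bounds appear in [7].

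**Lemma 1.** *Fix the data. Let $\phi$ be a density of mass at most one on paths of length $T$, with marginals $\phi_t$ on the first $t$ steps. Suppose that positive numbers $\eta,\Lambda_1,\dots,\Lambda_T$ satisfy*
$$\phi_t\le\eta M\gamma_t/\Lambda_t\qquad(t\le T).$$
*For a vector-valued function $f$ with $|f|\le1$, put $W=\frac{Z_{T-1}}M\sum_m(f\phi/\gamma_T)(X_T^{[m]})$. Then for every $\lambda>0$,*
$$P\Big(Z_{t-1}\le\Lambda_t\text{ for all }t\le T,\ \ \Big|W-\int f\phi\Big|\ge\lambda\Big)\le\frac{T\eta}{\lambda^2}.$$

**Proof of Lemma 1.** Define $W_t$ in the same way at time $t$, using the marginal of $f\phi$. Let $W_t^1$ be its version for $f=1$. Since $\gamma_t$ is $\gamma_{t-1}w_{t-1}$ times the sampling density of $x_t$, both sequences are martingales with respect to the successive generations of proposals. Here $W_0=\int f\phi$.

Given the proposals up to time $t-1$, the variable $W_t$ is a sum of $M$ independent terms. Each is bounded in norm by the corresponding term of $W_t^1$, which is at most $\eta$ if $Z_{t-1}\le\Lambda_t$. On that event the conditional variance of $W_t$ is at most $\eta W_{t-1}^1$. Hence the martingale sum
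$$\sum_{t\le T}\mathbf 1\{Z_{t-1}\le\Lambda_t\}(W_t-W_{t-1})$$
has second moment at most $T\eta$. Chebyshev's inequality finishes the proof. *qed.*

Let $T=KN$ and $\mathcal Z_t=\int\gamma_{t+1}=E[Z_t\mid\text{data}]$. The exact path posterior is the Gaussian density $\pi_t=\gamma_tw_t/\mathcal Z_t$. Let $\pi_{T,t}$ be the marginal of $\pi_T$ on the first $t$ steps. Put $D=d$ if $K=1$, and $D=d(N+1)$ otherwise.

The total energy $\sum_{j\le t}h_j$ is the least squares objective minimized over the unknown landmarks. Its Hessian therefore lies between that of the motion terms and $(4/q+1/r)I$. Consequently,

$$cI\ \preceq\ \operatorname{Cov}_{\pi_t}(x^t)\ \preceq\ \text{the covariance of a random walk with steps }\mathcal N(0,qI). \tag{7}$$

**Lemma 2.** *There is $C$ such that the following holds with $R=e^{CD}T^C$. Draw the data, and then draw $x^T$ from $\pi_T$. With probability at least $1-T^{-20}$,*
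$$\pi_{T,t}(x^t)\le R\,\gamma_t(x^t)/\mathcal Z_{t-1}\qquad\text{for all }t\le T. \tag{8}$$

**Proof of Lemma 2.** Since $w_t\le1$, it suffices to bound $\mathcal Z_{t-1}/\mathcal Z_t$ and $\pi_{T,t}/\pi_t$.

The first ratio is one for $t<N$. For $t\ge N$, its reciprocal is $(2\pi(q+Q_t))^{d/2}$ times the Kalman predictive density of $z_t$. The predictive covariance is at most $CT\cdot I$, by (7). The ratio is thus at most $(CT)^{d/2}e^{\chi/2}$, where $\chi$ is chi-squared with $d$ degrees of freedom.

For the second ratio, let $\sigma_n$ be the sum of the $x_j$ with $j<t$ and $n_j=n$. Let $k_n$ be its number of terms. The energies after time $t$ depend on $x^t$ only through $\sigma=(x_t,\sigma_1,\dots,\sigma_N)$, where empty sums are omitted. If $K=1$, we may take $\sigma=x_t$. Thus $\pi_{T,t}/\pi_t$ is the ratio of two Gaussian densities of $\sigma$.

Write $\mu_t,\Sigma_t$ and $\mu_T,\Sigma_T$ for the mean and covariance of $\sigma$ under $\pi_t$ and $\pi_T$. Then
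$$\frac{\pi_{T,t}}{\pi_t}\le\Big(\frac{\det\Sigma_t}{\det\Sigma_T}\Big)^{1/2}e^{\chi'/2},\qquad \chi'=(\sigma-\mu_t)^\top\Sigma_t^{-1}(\sigma-\mu_t).$$
By the orthogonality of least squares estimates, $\mu_T-\mu_t$ is a centered Gaussian with covariance $\Sigma_t-\Sigma_T$. The variable $\sigma-\mu_T$ is independent of the data and has covariance $\Sigma_T$. Hence $\chi'$ is chi-squared with at most $D$ degrees of freedom.

The components of $\sigma$ are sums over disjoint sets of times. So (7) gives $\det\Sigma_T\ge c^D\prod_nk_n^d$, with the product taken over the sums included in $\sigma$.

To bound $\det\Sigma_t$, replace $\sigma_n$ by $\sigma_n-\sigma_{n-1}$ for $n\ge2$. This preserves the determinant. Unless $n=n_t$, the difference is a sum of $k_n$ increments of $x$, so it has variance at most $qk_n$ per coordinate. The at most three other components have variance at most $CT^3$. Hadamard's inequality gives $\det\Sigma_t/\det\Sigma_T\le C^DT^{9d}$.

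Finally, $\chi+\chi'\le C(D+\log T)$ for all $t\le T$ with the required probability. *qed.*

**Proof of Theorem 3.** Let $f(x^T)$ be the map of the path $x^T$ minus the Kalman map. Under $\pi_T$ it is a centered Gaussian, with second moment at most $CT^2$ by (7). Let $\Gamma$ be the set of paths satisfying (8) and $\|f\|\le T^2$. Lemma 2, a Gaussian tail bound and the Cauchy–Schwarz inequality give

$$E\int_{\Gamma^c}(1+\|f\|)\,\pi_T\le CT^{-9}. \tag{9}$$

For a function $g$ of the path, let $W(g)$ be $Z_T/\mathcal Z_T$ times its average over the survivors at time $T$. Apply Lemma 1 to paths of length $T+1$, with
$$\phi=\mathbf 1_\Gamma\gamma_{T+1}/\mathcal Z_T,\qquad \Lambda_t=T^2\mathcal Z_{t-1},\qquad \eta=RT^2/M.$$
Its hypothesis follows from (8). The assumption on $M$ ensures $\eta\le T^{-20}$. By Markov's inequality, some $Z_{t-1}$ exceeds $\Lambda_t$ with probability at most $2/T$.

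Use the test functions $1$ and $f\mathbf 1_\Gamma/T^2$, with $\lambda=T^{-4}$. With probability at least $1-C/T$, both $W(\mathbf 1_\Gamma)$ and $W(f\mathbf 1_\Gamma)$ are within $T^{-2}$ of the corresponding integrals under $\pi_T$. By (6) and (9), the contributions of $\Gamma^c$ to $W$ and to these integrals are at most $T^{-2}$, except with probability $CT^{-7}$.

Thus $W(1)\ge1/2$ and $\|W(f)\|\le3T^{-2}$. The theorem follows because $\hat\Theta_K-\Theta_K^{\rm KF}=W(f)/W(1)$. *qed.*

## Appendix B: Lower Bounds

We first define how much of the first lap's motion noise a path reproduces at a given wavelength.

Let $N'$ be the power of two with $N/4\le N'<N/2$. Write $\|\cdot\|_*$ for the norm restricted to $N'\le n\le2N'$. For a power of two $L$ with $4\le L\le N'$, split $\{N'+1,\dots,2N'\}$ into $J_L=N'/L$ blocks of length $L$. To the block $\{n_0+1,\dots,n_0+L\}$ attach the function
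$$\psi(n)=\sqrt{2/L}\,\sin\big(2\pi(n-n_0)/L\big),$$
directed along the first coordinate axis and equal to zero outside the block. These functions are orthonormal, and each sums to zero. Let $V_L$ be their span.

The differences $\Delta\psi$ have disjoint supports and norms at most $9/L$. Summation by parts gives

$$|\langle\Delta f,g\rangle|\le\frac9L\,\|f\|_*\,\|g\|\qquad(g\in V_L). \tag{10}$$

Let $U_L$ be the orthogonal projection of $\delta^{(1)}$ on $V_L$. The *overlap* of a path at wavelength $L$ is
$$\tau_L=\langle\omega^{(1)},U_L\rangle/(qJ_L).$$
By the chi-squared tail bound, with probability at least $1-2e^{-J_L/128}$,

$$\tfrac34qJ_L\le\|U_L\|^2\le\tfrac54qJ_L. \tag{11}$$

The next lemma is a counting argument of the kind used in Gaussian quantization [10].

**Lemma 3.** *Fix data satisfying (11).*

*(a) With probability at least $1-Me^{-J_L/160}$, every survivor at every time $t\ge N-1$ has $\tau_L\le1/8$.*

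*(b) Every convex combination $x$ of paths with $\tau_L\le1/4$ satisfies $\|x^{(1)}\|_*\ge c\sqrt{NL}$.*

**Proof of Lemma 3.** Before time $N$ all weights are equal, so the resampling indices are independent of the sampled noise. For each survivor at time $N-1$, the residuals $\omega_1,\dots,\omega_{N-1}$ are therefore independent $\mathcal N(0,qI)$ variables. Its overlap is a centered Gaussian with variance at most $5/(4J_L)$. A union bound proves (a), since descendants inherit the overlap.

For (b), the identity $\Delta x^{(1)}=\omega^{(1)}-\delta^{(1)}$ gives
$$\langle\Delta x^{(1)},U_L\rangle\le qJ_L/4-\|U_L\|^2\le-qJ_L/2.$$
Now apply (10) and (11). *qed.*

**Proof of Theorem 2.** Put $\lambda=\sqrt{\log(MNK)}$. With probability at least $1-N^{-2}$, all variables $\delta_t$, $\varepsilon_t$ and $\xi_t$ drawn up to time $KN$ have length at most $C\lambda$. Whatever the resampling rule, (3) then shows that every path satisfies
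$$y_t=(1-\rho_t)b_t+\rho_ty_{t-1}+O(\lambda).$$
Since $b_t$ is zero or an average of earlier values of $y$, we have $|y_t|\le B_1:=C\lambda KN$.

For $k\ge1$, put $f=y^{(k+1)}-\beta_1$. For $1\le n<N$ we have $\Delta\beta_1(n)=O(\lambda)$, and hence
$$f(n)=(1-\rho)(\beta_k-\beta_1)(n)+\rho f(n-1)+O(\lambda).$$
Here $\rho$ does not depend on $n$, and $\rho\le\vartheta^2$ for $\vartheta=\sqrt{2r/(q+2r)}<1$.

Suppose that $|(\beta_k-\beta_1)(n)|\le A_k+B_k\vartheta^n$ for all $n<N$, with $B_k\ge B_1$. Solving the recursion gives
$$|f(n)|\le A_k+C\lambda+CB_k\vartheta^n.$$
Off the anchor, $\beta_{k+1}-\beta_1=(k(\beta_k-\beta_1)+f)/(k+1)$. We may thus take $A_1=0$ and
$$A_{k+1}=A_k+\frac{C\lambda}{k+1},\qquad B_{k+1}=B_k\Big(1+\frac C{k+1}\Big).$$
This gives $A_K\le C\lambda\log K$ and $B_K\le B_1K^C$. The hypothesis of the theorem implies $B_K\vartheta^{N/4}\le1$. Since $\beta_1=x^{(1)}+\varepsilon^{(1)}$ off the anchor,

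$$\|\beta_K-x^{(1)}\|_*\le C\sqrt N\,\lambda\log(2K). \tag{12}$$

Choose $L$ so that $400\log(MN)\le J_L<800\log(MN)$. By (11) and Lemma 3, except with probability $2N^{-2}$, every convex combination of survivors satisfies
$$\|x^{(1)}\|_*\ge cN/\sqrt{\log(MN)}.$$
If the constant in the hypothesis is small enough, the right side of (12) is at most half of this lower bound. The theorem follows. *qed.*

We turn to Theorem 1. In Lemmas 4 and 5, assume that $M\le e^N$ and $\varrho:=r/q\le1/100$, and put
$$\kappa=10\varrho\le1/10,\qquad K_*=N^{1/(5\kappa)}=N^{q/(50r)}.$$
Let $H_k$ be the sum of a path's energies $h_t$ over lap $k$. Let $\bar H_k$ be its maximum over the survivors at time $kN$. The filter's *loss* in lap $k$ is $\ell_k=\log(Z_{(k-1)N}/Z_{kN})\ge0$.

**Lemma 4.** *There is a constant $A$ such that, with probability at least $0.995$, for all $k\le K_*$,*
$$\|\delta^{(k)}\|^2+\|\varepsilon^{(k)}\|^2\le AN,\qquad \ell_k\le ANk^\kappa,\qquad \bar H_k\le ANk^\kappa. \tag{13}$$

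**Proof of Lemma 4.** The number of laps is polynomial in $N$, so we may discard events of probability $O(e^{-N})$ in each lap. In particular, we may assume that $\|\delta^{(k)}\|^2+\|\varepsilon^{(k)}\|^2\le CN$, and that $|\xi_{kN}|^2\le CN$ for all proposals.

*Step 1: Energy is bounded by loss.* Fix $0<\eta<1$. Apply (6) to the filter started from the survivors at time $(k-1)N$. By (4), $w_te^{(1-\eta)h_t}\le e^{(1-\eta)|\xi_t|^2/2}$. Hence
$$E\Big[e^{-\ell_k}\sum_{\text{survivors at }kN}e^{(1-\eta)H_k}\Big]\le M\eta^{-dN/2}.$$
Markov's inequality yields

$$(1-\eta)\bar H_k\le\ell_k+C_\eta N. \tag{14}$$

By Jensen's inequality, $\ell_1$ is at most the average of $|\nu_N|^2/(2q)$ over the proposals. This average has mean at most $CN$. Thus $\ell_1\le CN$ with probability at least $0.999$.

*Step 2: Loss is bounded by the loss of a surviving family.* Let $k\ge1$ and $t_0=kN$. Condition on the data and on the history through the resampling at time $t_0$. Fix one survivor at that time, and call its descendants a *family*.

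For $t>t_0$, let $F_t$ be the number of proposals in the family, so that $F_{t_0+1}=1$. If $F_t>0$, let $e^{-\lambda_t}$ be their mean weight. Given the proposals at time $t$, the variable $F_{t+1}$ is binomial with mean $F_te^{-\lambda_t}/\bar w_t$.

Every binomial variable $F$ satisfies $E[\mathbf 1\{F>0\}/F]\le2E[1/(F+1)]\le2/E[F]$. Multiplying over the times $t$ of lap $k+1$ gives
$$E\Big[\frac{\mathbf 1\{F_{t_0+N+1}>0\}}{F_{t_0+N+1}}\exp\Big(\ell_{k+1}-\sum_t\lambda_t\Big)\Big]\le2^N.$$
Family sizes are at most $M\le e^N$. Apply Markov's inequality and a union bound over the $M$ families. Every family that survives the lap then satisfies

$$\ell_{k+1}\le\sum_t\lambda_t+CN. \tag{15}$$

*Step 3: The loss of a family.* For $t_0\le t<t_0+N$, Equation (3) gives
$$\nu_{t+1}=\rho_t\nu_t+\sqrt{q\rho_t}\,\xi_t+f_{t+1},\qquad f^{(k+1)}=-\Delta\beta_k+\Delta\varepsilon^{(k+1)}-\delta^{(k+1)}.$$
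The term $f$ is common to the whole family. We use $r\le Q_t\le2r$ and the convexity bound $|\rho\nu+v|^2\le\rho|\nu|^2+|v|^2/(1-\rho)$. Since $(q+Q_t)/(q+Q_{t+1})\le1+\varrho$, we obtain

$$-\log w_{t+1}\le-2\varrho\log w_t+(1+2\varrho)\frac{|f_{t+1}|^2}{2q}+C_1|\xi_t|^2 \tag{16}$$

for a constant $C_1\ge1$. Put $\vartheta=1/(4C_1)$.

For $t_0<t<t_0+N$, condition on the history through the resampling at time $t-1$. This determines all weights $w_t$. Condition also on which survivors at time $t$ belong to the family, and suppose there is at least one. Each of them is drawn from the family's proposals with probability proportional to $w_t$, independently of the variables $\xi_t$.

By convexity, $e^{\vartheta\lambda_{t+1}}$ is at most the family average of $w_{t+1}^{-\vartheta}$. By concavity, the sums over the family satisfy
$$\sum w_t^{1-2\varrho\vartheta}\Big/\sum w_t\le e^{2\varrho\vartheta\lambda_t}.$$
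So (16) bounds the conditional expectation of $e^{\vartheta\lambda_{t+1}}$ by
$$2^{d/2}\exp\Big\{\vartheta\Big(2\varrho\lambda_t+(1+2\varrho)\frac{|f_{t+1}|^2}{2q}\Big)\Big\}.$$

Multiply over $t$, and again use Markov's inequality and a union bound. Bound $\lambda_{t_0+1}$ directly by (16), using $-\log w_{t_0}\le\bar H_k$. Every surviving family then satisfies

$$(1-2\varrho)\sum_t\lambda_t\le2\varrho\bar H_k+(1+2\varrho)\frac{\|f^{(k+1)}\|^2}{2q}+CN. \tag{17}$$

*Step 4: The increments of the map.* Let $\tilde y$ and $\tilde\omega$ be the averages of $y^{(j)}$ and $\omega^{(j)}$ over $j\le k$, along the path of the family's founder. Then $\|\Delta\tilde y-\tilde\omega\|\le C\sqrt N$. Also, $\beta_k=\tilde y$ except at $n=0$ and $n=N$. At each of these two points, $|\tilde y|^2\le\frac1k\sum_{j\le k}|a_{jN}|^2$. Hence
$$\|f^{(k+1)}\|\le\|\tilde\omega\|+\Big(\frac2k\sum_{j\le k}|a_{jN}|^2\Big)^{1/2}+C\sqrt N.$$
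By (4), Jensen and Cauchy–Schwarz, the square of the sum of the first two terms is at most $(2q+4r)\frac1k\sum_{j\le k}\bar H_j$. Therefore
$$\frac{\|f^{(k+1)}\|^2}{2q}\le\frac{1+3\varrho}k\sum_{j\le k}\bar H_j+CN.$$

*Step 5: The recursion.* Some family survives the lap. So (15) and (17) give

$$(1-2\varrho)\ell_{k+1}\le2\varrho\bar H_k+\frac{(1+2\varrho)(1+3\varrho)}k\sum_{j\le k}\bar H_j+CN. \tag{18}$$

Because $\kappa=10\varrho$ and $\varrho<1/46$, we can fix $\eta>0$ so that
$$2\varrho+\frac{(1+2\varrho)(1+3\varrho)}{1+\kappa}<(1-\eta)(1-2\varrho).$$
Furthermore, $\frac1k\sum_{j\le k}j^\kappa=(1+o(1))k^\kappa/(1+\kappa)$. For $A$ large enough, (14) and (18) therefore propagate the bound $\bar H_k\le ANk^\kappa$ for all $k$ beyond a constant $k_0$ that does not depend on $A$. Enlarging $A$ covers $k\le k_0$. The bound on $\ell_k$ follows from (18). *qed.*

Lemma 4 limits how far a map can move. Suppose the data obey (13), and a path satisfies $H_k\le ANk^\kappa$ for all $k\le K$. For $k\ge2$, off the anchor,
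$$\beta_k-\beta_{k-1}=a^{(k)}/k,\qquad x^{(k)}+\varepsilon^{(k)}=\beta_{k-1}+a^{(k)}.$$
Together with (4), these identities give, for $2\le k\le K$,

$$\|\omega^{(k)}\|+\|a^{(k)}\|+\|\beta_k-\beta_1\|+\|x^{(k)}-x^{(1)}\|_*\le C\sqrt N\,K^{\kappa/2}. \tag{19}$$

The next lemma is the central step. It shows that the overlap of a long-lived path cannot increase much from one wavelength to the next.

**Lemma 5.** *There is a constant $L_0$ such that the following holds for each power of two $L$ with $L_0\le L\le N^{1/4}$. With probability at least $1-1/N$, either (13) fails for some $k\le K_*$, or every survivor at every time $t\ge N^{4/3}$ satisfies*
$$\tau_{2L}<\tau_L+L^{-1/10}.$$

**Proof of Lemma 5.** Put
$$J=J_L,\qquad \zeta=L^{-1/10},\qquad B=J\zeta^2/1000,\qquad K=\lceil N/B\rceil,\qquad T=KN.$$
Then $B\ge cNL^{-1.2}\ge cN^{0.7}$, $K\le CL^{1.2}\le N^{1/3}$, and $K^{\kappa/2}\le CL^{0.06}$.

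Call a path of length $T$ *unbalanced* if $H_k\le ANk^\kappa$ for all $k\le K$ and $\tau_{2L}-\tau_L\ge\zeta$. Overlaps are inherited, so it suffices to exclude unbalanced survivors at time $T$.

*Step 1: The data.* Let $g=2U_{2L}-U_L$. Then
$$\langle\omega^{(1)},g\rangle=qJ(\tau_{2L}-\tau_L).$$
Let the *pieces* $g_1,\dots,g_{J/2}$ be the restrictions of $g$ to the blocks of length $2L$. Each piece sums to zero. Call a sum of consecutive pieces a *segment*.

With probability at least $1-N^{-2}$, the bounds (11) hold at $L$ and $2L$, and
$$\|g\|^2\le8qJ,\qquad \|g_i\|\le\log N,\qquad |\langle\delta^{(k)},\tilde g\rangle|\le\sqrt N\log N$$
for all $i$, all $k\le K$ and all segments $\tilde g$. The first bound follows from (11), and the second is a Gaussian tail bound. So is the third for $k\ge2$, because $\delta^{(k)}$ is independent of $g$. For $k=1$, the variables $\langle\delta^{(1)},g_i\rangle$ are independent and uniformly subexponential, with mean $2q-q-q=0$. Bernstein's inequality applies.

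Fix data that satisfy these bounds and the noise bounds in (13). All probabilities below are conditional on these data.

Recall that $\omega^{(k)}=\Delta x^{(k)}+\delta^{(k)}$. Each segment is the difference of elements of $V_{2L}$ and $V_L$ with norms at most $C\sqrt J$. For an unbalanced path and $k\le K$, Equations (10) and (19) thus give

$$|\langle\omega^{(k)}-\omega^{(1)},\tilde g\rangle|\le CJL^{-0.44}+2\sqrt N\log N\le qJ\zeta/10, \tag{20}$$

provided $L_0$ is large enough.

*Step 2: Bending an unbalanced path.* For such a path $x$, let $i(x)$ be the least $i\in\{0,\dots,J/2\}$ that minimizes $\sum_{j\le i}\langle\omega^{(1)},g_j\rangle$. Put $g'=\sum_{i>i(x)}g_i$. As in the classical cycle lemma, every segment beginning with piece $i(x)+1$ has a nonnegative inner product with $\omega^{(1)}$. Moreover, $\langle\omega^{(1)},g'\rangle\ge qJ\zeta$.

Define the bent path by
$$x_t'=x_t-v(n_t),\qquad v(n)=\frac\zeta{20}\sum_{j\le n}g'(j).$$
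Notice that $v(0)=v(N)=0$. Bending moves the poses and the map together, so it preserves $a_t$ for $t\ge N$. It changes $\omega_t$ by $-\zeta g'(n_t)/20$. By (5),

$$\log\frac{\gamma_t(x')}{\gamma_t(x)}=\frac\zeta{20q}\sum_{j\le t}\omega_j\cdot g'(n_j)-\frac{\zeta^2}{800q}\sum_{j\le t}|g'(n_j)|^2+\log\frac{w_t(x)}{w_t(x')}. \tag{21}$$

Let $N-1\le t\le T$ and $k(t)=\lfloor(t+1)/N\rfloor\ge1$. By time $t$, the robot has crossed the support of $g'$ completely $k(t)$ times. It may also have crossed a segment beginning with piece $i(x)+1$, and part of one more piece.

By (20), each complete crossing contributes at least $0.9qJ\zeta$ to the first sum in (21). The additional segment contributes at least $-0.1qJ\zeta$. By (19), the partial piece contributes at most $C\sqrt NL^{0.06}\log N\le0.1qJ\zeta$ in absolute value. The first sum is therefore at least $0.7k(t)qJ\zeta$.

The second sum is at most $(k(t)+1)\|g\|^2\le16k(t)qJ$. The last term of (21) vanishes for $t\le N$. For $t>N$, we have $|\nu_t|\le C\sqrt NL^{0.06}$ by (19), and bending changes $\nu_t$ by at most $\log N$. This term is then $o(B)$.

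Altogether, (21) is at least $(0.035-0.02)k(t)J\zeta^2-o(B)$. Hence

$$\gamma_t(x')\ge e^{10k(t)B}\gamma_t(x)\qquad(N-1\le t\le T). \tag{22}$$

*Step 3: Fixing the normalizers approximately.* Let $\mathcal E$ be the event that some survivor at time $T$ is unbalanced and that $-\log Z_T\le ANK^{1+\kappa}$. The latter inequality follows from (13). On $\mathcal E$, let $Y$ be the unbalanced survivor of least index.

Partition $\mathcal E$ into cells according to $i(Y)$ and the integers
$$j_t=\lfloor-B^{-1}\log Z_{t-1}\rfloor\qquad(t\le T).$$
These integers are nondecreasing and bounded by $ANK^{1.1}/B\le CN^{0.63}$. Such a sequence is determined by the first times at which it reaches each level. The number of cells is thus at most
$$N(T+1)^{CN^{0.63}}\le e^B.$$
We claim that each cell has probability at most $e^{-2B}$. This gives $P(\mathcal E)\le e^{-B}$ and proves the lemma.

*Step 4: The bent paths cannot fit in the filter.* Suppose that a cell $\mathcal C$ has probability greater than $e^{-2B}$. Put $\Lambda_t=e^{-Bj_t}$. On $\mathcal C$,
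$$Z_{t-1}\le\Lambda_t\le e^BZ_{t-1}.$$
The first $t$ steps $Y^t$ of $Y$ form one of the proposals at time $t$. For any measurable set $S$, Equation (6) therefore gives
$$P(\mathcal C,\ Y^t\in S)\le\frac{e^B}{\Lambda_t}E\Big[Z_{t-1}\sum_m\mathbf 1_S(X_t^{[m]})\Big]=\frac{e^BM}{\Lambda_t}\int_S\gamma_t.$$
Conditionally on $\mathcal C$, the path $Y^t$ thus has a density bounded by $e^{3B}M\gamma_t/\Lambda_t$.

Within $\mathcal C$, bending is one fixed translation. Let $\phi$ be the conditional density of the bent path $Y'$. By (22),

$$\phi_t\le e^{3B-10k(t)B}\,M\gamma_t/\Lambda_t\qquad(N-1\le t\le T). \tag{23}$$

For $t<N-1$, we have $\Lambda_t=\Lambda_{N-1}=1$, and $\gamma_t$ is a marginal of $\gamma_{N-1}$. Integrating (23) at time $N-1$ covers these earlier times. So $\phi$ satisfies the hypothesis of Lemma 1 with $\eta=e^{-7B}$.

Apply that lemma with $f=1$. On $\mathcal C$, Equation (23) at time $T$ gives
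$$W\le Me^{3B-10KB}\le e^{-6N}<1/2,$$
because $M\le e^N$ and $KB\ge N$. However, $\int\phi=1$. Lemma 1 yields
$$P(\mathcal C)\le4Te^{-7B}<e^{-2B},$$
which is a contradiction. *qed.*

Theorem 1 now follows by passing from short wavelengths to long ones.

**Proof of Theorem 1.** Choose $L_0$ to be a power of two, large enough for Lemma 5 and for
$$\sum_{i\ge0}(2^iL_0)^{-1/10}\le1/8.$$
Take $c\le1/(800L_0)$. By (11) and Lemma 3(a), with probability $1-o(1)$, all survivors have $\tau_{L_0}\le1/8$.

Let $L_1$ be the largest power of two not exceeding $N^{1/4}$. Apply Lemma 4, and apply Lemma 5 at the $O(\log N)$ wavelengths from $L_0$ to $L_1/2$. With probability at least $0.99$, the bounds (13) hold, (11) holds at $L_1$, and every survivor after at least $N^{1/3}$ laps has $\tau_{L_1}\le1/4$.

Let $N^{1/3}\le K\le K_*$. Consider a convex combination of the survivors at time $KN$, with path $x$ and map errors $\beta_k$. By Lemma 3(b), Equation (19), and $K^{\kappa/2}\le N^{1/10}$,
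$$\|\beta_K\|\ \ge\ \|x^{(1)}\|_*-\|\varepsilon^{(1)}\|-\|\beta_K-\beta_1\|\ \ge\ \sqrt N\,\big(cN^{1/8}-CN^{1/10}\big).$$
Its error $\|\beta_K\|^2/N$ is therefore at least $cN^{1/4}$. *qed.*

**Proof of Corollary 1.** For the upper bound, take $K=\lceil CN\rceil$ with $C$ large in terms of $\alpha$. By (2) and Markov's inequality, the Kalman map has error at most $\alpha/4$ with probability at least $0.9$. Theorem 3 then gives $M^*(N)\le e^{CN}$.

The lower bound for arbitrary $q$ and $r$ follows from Theorem 2, since $\log K\le p\log N$.

Now let $r\le q/(50p)$ and $M\le e^{cN}$. Theorem 1 excludes all $K$ with $N^{1/3}\le K\le N^p$. For $K<N^{1/3}$, compare the maps $\Theta$ and $\Theta+v$, where $v(n)=3\sqrt\alpha\sin(\pi n/N)$ along the first coordinate axis. Since $\|v\|^2/N>4\alpha$, no estimate has error at most $\alpha$ for both.

Replacing one map by the other has the same effect on the measurements as shifting each $\delta_t$ by $-\Delta v(n_t)$. The two laws of the measurements therefore have Kullback–Leibler divergence at most $K\|\Delta v\|^2/(2q)=O(K/N)$. By Section 3, the law of FastSLAM's error does not depend on the map. Pinsker's inequality now bounds its probability of success by $1/2+o(1)<2/3$. *qed.*
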